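# A Short Proof of the Multiple Key-cast Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple key-cast problem, a single source must supply each of several terminal sets with a shared uniform key, and the keys must be pairwise independent. For acyclic networks with unit-capacity edges and no secrecy constraints, Langberg and Effros showed that a cut condition characterizes when the key capacity is at least 1. Their achievability proof colors the edges in two stages and verifies after each stage that the coloring describes a valid code.

We give a short, self-contained proof of this characterization. Each node decodes two source symbols if it can and forwards its input otherwise, so the code is valid by definition. Correctness follows by examining the last decoding node on a path. The converse is one chain of inequalities. The same path argument also reproves their sufficient connectivity condition for unit-rate keys that are hidden from each single node other than the source and the intended terminals.

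## I. Introduction

Many communication and cryptographic protocols assume that groups of users already share random keys. The *key-cast* problem, introduced by Langberg and Effros [1], asks at what rate a noiseless network can set up such keys. A terminal need not recover any particular source bits, as long as it ends up with the same key as the rest of its group.

In [2] (see also the journal paper [3]), the same authors study *multiple key-cast*, in which one source serves terminal sets $D_1,\dots,D_\ell$ with pairwise independent keys. Their main theorem concerns acyclic networks with unit-capacity edges and no secrecy constraints. Let $C_j$ collect, for each terminal of $D_j$, the first edge (if any) whose removal cuts that terminal off from the source. The theorem says that the capacity is at least 1 exactly when no $C_j$ cuts off a terminal of another set. Subsequent work [4], [5] treats stronger adversaries. We know of no other proof of this characterization, and our comparisons refer to the proof in [2].

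That proof first decides what every edge should carry and then shows that the network can carry it. It builds a coloring from the sets of edges cut off by single edges and proves it valid by induction. It then recolors the edges cut off by each $C_j$, proves that the recolored sets are disjoint, and proves validity again by a case analysis. Finally, it modifies the network so that each terminal has one incoming edge.

This work needs none of these steps. We treat the color of an edge as a *request*. A node that knows both source symbols honors the requests of its outgoing edges. Any other node ignores them and forwards what it received. Such a code is valid for every coloring. Moreover, if a terminal receives only one color, then the edges of that color form a cut, and the theorem follows almost at once.

Several ingredients come from earlier work. The symbols $a+\alpha b$ and the cut sets $C_j$ are those of [2], which draws on the two-session analyses of [6], [7]. Describing rate-2 multicast codes by colorings goes back to Fragouli and Soljanin [8], and a related labeling method for two sessions appears in [9]. The decode-or-forward rule is used for rate-2 multicast by Ho, Jaggi, Vyetrenko, and Xia [10], who give different edges different coefficients. Our contribution is to run this rule with one common color on each $C_j$, together with the path argument that analyzes the result. Our converse is a quantitative form of the one in [2]. The latter is written for codes of rate at least 1, whereas ours also excludes rates that only approach 1.

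Section II gives the model. Section III states and proves the main theorem. Section IV, which is not needed for that proof, applies the path argument to the secure setting.

## II. Model

We use the model of [2] and write $[\ell]=\{1,\dots,\ell\}$.

**• Instances:** An instance $\mathcal I=(G,s,\{D_i\}_{i=1}^\ell,\{\mathcal B_i\}_{i=1}^\ell)$ consists of a finite acyclic directed graph $G=(V,E)$, a source $s$, disjoint nonempty terminal sets $D_i\subseteq V\setminus\{s\}$, and families $\mathcal B_i$ of edge sets from which key $i$ must be hidden. Edges have unit capacity and may be parallel. The source has no incoming edges, and terminals have no outgoing edges. We fix a topological order on $E$.

As in [2], every node is taken to be reachable from $s$. (An unreachable non-terminal node sends only constants and can be deleted. An unreachable terminal forces capacity 0.)

**• Key codes:** The source holds an unlimited supply of independent uniform bits. In a code of blocklength $n$, each edge $e$ carries an $n$-bit message $X_e$. This is a function of the source bits if $e$ leaves $s$, and of the messages entering the tail of $e$ otherwise. We write $X_A=(X_e:e\in A)$, and $\mathrm{In}(v)$ for the set of edges entering $v$.

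**Definition II.1 (Feasibility and capacity).** Instance $\mathcal I$ is *$(R,n)$-feasible* if there are a blocklength-$n$ code and uniform keys $K_1,\dots,K_\ell$ satisfying the following.

- **Decoding:** $K_i$ is a function of $X_{\mathrm{In}(d)}$ for every $d\in D_i$.
- **Rate and independence:** $H(K_i)\ge Rn$, and $I(K_i;K_j)=0$ for $i\ne j$.
- **Secrecy:** $I(K_i;X_\beta)=0$ for every $\beta\in\mathcal B_i$.

The *capacity* $\mathbf R(\mathcal I)$ is the largest $R$ such that, for every $\Delta>0$, instance $\mathcal I$ is $(R-\Delta,n)$-feasible for infinitely many $n$.

Writing $H(K_i)\ge Rn$ in place of equality only avoids rounding, since the keys we construct are bit strings and can be truncated.

**• Separation:** An edge set $A$ *separates* a node $v$ if every path from $s$ to $v$ uses an edge of $A$. The source is never separated. In any code,

$$A\text{ separates }v\quad\Longrightarrow\quad X_{\mathrm{In}(v)}\text{ is a function of }X_A. \tag{1}$$

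This follows by induction in topological order, because each edge entering $v$ either lies in $A$ or has a tail that $A$ separates.

## III. Results

### A. Non-secure case

**Definition III.1 (The cut sets $C_j$ [2]).** If some single edge separates a terminal $d$, let $e_d$ be the earliest such edge in the topological order. Let $C_j$ be the set of all edges $e_d$ with $d\in D_j$.

**Theorem III.1 (Multiple key-cast [2, Theorem 3.1]).** *Let $\mathcal I$ be an instance with $\mathcal B_i=\emptyset$ for all $i$. Then $\mathbf R(\mathcal I)\ge1$ if and only if*

$$\text{for all } i\ne j \text{ and all } d\in D_i,\text{ some path from } s \text{ to } d \text{ avoids } C_j. \tag{$*$}$$

### B. Proof of Theorem III.1

**• The converse:** Suppose that $C_j$ separates a terminal of $D_i$, where $i\ne j$, and consider any code of rate $R$ and blocklength $n$. Each $e\in C_j$ separates a terminal of $D_j$. By (1), $K_j$ is a function of $X_e$, so

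$$H(X_e\mid K_j)=H(X_e)-H(K_j)\le(1-R)n.$$

Again by (1), $K_i$ is a function of $X_{C_j}$. Since $K_i$ is independent of $K_j$,

$$Rn\le H(K_i\mid K_j)\le H(X_{C_j}\mid K_j)\le |C_j|(1-R)n.$$

Thus $R\le |C_j|/(|C_j|+1)$ for every $n$, and $\mathbf R(\mathcal I)<1$.

**• The code:** Now assume $(*)$. Take any $n$ with $2^n\ge|E|+\ell$, and let $F$ be the field of size $2^n$. The source draws $a,b\in F$ independently and uniformly. For a *color* $\alpha\in F$, let $Y_\alpha=a+\alpha b$. For $\alpha\neq\alpha'$, the map $(a,b)\mapsto(Y_\alpha,Y_{\alpha'})$ is a bijection. Hence two symbols of different colors determine $(a,b)$, and they are uniform and independent.

Fix distinct colors $\alpha_1,\dots,\alpha_\ell$ and set $K_j=Y_{\alpha_j}$. The sets $C_j$ are disjoint, since an edge in $C_i\cap C_j$ would separate a terminal of $D_i$ and violate $(*)$. Give the edges of $C_j$ the color $\alpha_j$. Give each remaining edge a *private* color, different from $\alpha_1,\dots,\alpha_\ell$ and used on no other edge.

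Call a node *informed* if it is $s$ or if it receives symbols of two different colors. The nodes act in topological order, by the following rule.

> An informed node knows $(a,b)$ and sends $Y_\alpha$ on each outgoing edge, where $\alpha$ is the color of that edge. Any other node receives the same symbol on all its incoming edges and copies it to all its outgoing edges, whatever their colors.

Every node sends only what it can compute, so this is a valid code.

**• The decoding of $K_i$:** Let $d\in D_i$. If $d$ is informed, it computes $K_i$. Otherwise it receives a single symbol $Y_\alpha$, and we show that $\alpha=\alpha_i$.

On any path from $s$ to $d$, consider the edge leaving the last informed node. It carries the symbol of its own color, and that symbol is copied unchanged along the rest of the path. Therefore

$$\text{every path from } s \text{ to } d \text{ has an edge of color }\alpha\text{ with an informed tail.} \tag{2}$$

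Suppose that $\alpha$ is the private color of an edge $e$ with tail $u$. By (2), $e$ separates $d$ and $u$ is informed. So $e_d$ exists, and as $e\notin C_i$, the edge $e_d$ strictly precedes $e$. Any path from $s$ to $u$ extends through $e$ to a path to $d$, which must use $e_d$ before $e$. Hence $e_d$ separates $u$. By (1), the $2n$ uniform bits $(a,b)$ known to $u$ are a function of the $n$-bit message $X_{e_d}$, which is impossible.

Thus $\alpha=\alpha_j$ for some $j$. By (2), $C_j$ separates $d$, and $(*)$ forces $j=i$. So $d$ receives $K_i$. The instance is $(1,n)$-feasible for all large $n$, and $\mathbf R(\mathcal I)\ge1$. ∎

**Remark III.1.** The bound $|C_j|/(|C_j|+1)$ in the converse is attained for every value $k=|C_j|\ge1$. Take edges $(s,u_t)$, $(u_t,d_t)$, and $(u_t,d)$ for $t\in[k]$, with $D_1=\{d_1,\dots,d_k\}$ and $D_2=\{d\}$. Then $C_1$ consists of the $k$ edges leaving $s$, and it separates $d$. With blocklength $(k+1)m$, draw two independent $km$-bit keys and split $K_2$ into $k$ equal pieces. Sending $K_1$ and the $t$-th piece through $u_t$ achieves rate $k/(k+1)$.

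## IV. Secure case

Here each key must also be hidden from every single node other than the source and the key's own terminals. The scheme is essentially that of [2], which adapts the distributed secret sharing of Shah, Rashmi, and Ramchandran [11]. We write it with a symmetric polynomial, as is standard in key predistribution [12]. The argument behind (2) replaces the separate claim on vertex connectivity used in [2]. For tightness we use a small network of the kind in [4, Lemma 4.1].

**Theorem IV.1 (Secure multiple key-cast [2, Theorem 4.1]).** *Let $\mathcal B_i=\{\mathrm{In}(v):v\in V\setminus(D_i\cup\{s\})\}$ for all $i$. Suppose that every terminal has two distinct, internally vertex-disjoint paths from $s$, and every other node $v\neq s$ has two edge-disjoint paths from $s$. Then $\mathbf R(\mathcal I)\ge1$. Equality holds for some such instances.*

### A. Proof of Theorem IV.1

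**• The code:** Let $F$ be a field of size $2^n>|V|$. Give each node $v\ne s$ a nonzero color $\gamma_v\in F$. The terminals of $D_i$ share a color $\alpha_i$, and all colors are otherwise distinct. The source draws $r,a,b\in F$ independently and uniformly. The *share* of $c\in F$ is the polynomial

$$S_c(y)=(r+ca)+(a+cb)y.$$

Note that $S_c(c')=S_{c'}(c)$. The keys $K_i=S_{\alpha_i}(0)=r+\alpha_i a$ are uniform and pairwise independent.

Every node $v\ne s$ has at least two incoming edges. In topological order, $v$ obtains one share over two of them, and its other incoming edges carry 0.

- If all edges entering $v$ come from nodes other than $s$ that hold the same share $S_c$, two of these edges carry the two coefficients of $S_c$. We say that $v$ *inherits* $S_c$.
- Otherwise, $v$ has two incoming edges whose tails know shares $S_c$ and $S_{c'}$ with $c\ne c'$ (the source knows all shares). These edges carry $S_c(\gamma_v)=S_{\gamma_v}(c)$ and $S_{c'}(\gamma_v)=S_{\gamma_v}(c')$, from which $v$ interpolates $S_{\gamma_v}$. We say that $v$ is *fresh*.

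In both cases, $X_{\mathrm{In}(v)}$ is a function of the share that $v$ holds.

**• Decoding:** Suppose that a terminal $d$ inherits $S_c$. On any path from $s$ to $d$, the node after $s$ is fresh, so there is a last fresh node $w\notin\{s,d\}$. Its share is passed unchanged to $d$, so $\gamma_w=c$. Since $w$ has an outgoing edge, it is not a terminal, and so it is the only node of color $c$. All paths to $d$ therefore pass through the same node $w$, contrary to assumption. Hence every $d\in D_i$ is fresh and obtains $S_{\alpha_i}$, and with it $K_i$.

**• Secrecy:** Terminals are fresh and send nothing, so only the nodes of $D_i$ hold $S_{\alpha_i}$. Any other node $v\neq s$ holds some $S_c$ with $c\notin\{0,\alpha_i\}$. The linear map

$$(r,a,b)\mapsto(r+ca,\ a+cb,\ r+\alpha_i a)$$

has determinant $c(c-\alpha_i)\ne0$. Thus $K_i$ is independent of $S_c$, and hence of $X_{\mathrm{In}(v)}$.

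**• Tightness:** Join $s$ to each of two nodes $x,y$ by two parallel edges, and join each of $x,y$ to every terminal by one edge. The hypotheses hold. In any code of rate $R$, secrecy at $x$ and decoding at $d\in D_i$ give

$$Rn\le H(K_i\mid X_{(x,d)})\le H(X_{(y,d)})\le n.$$

So $\mathbf R(\mathcal I)=1$ for this instance. ∎

## V. Concluding remarks

Both achievability proofs let each node produce new information when it can and pass on old information when it cannot. A terminal left with old information then exhibits a cut, found at the last producing node on each path. No description of what the other edges carry is needed. Our arguments use acyclicity and unit edge capacities, as do those of [2]. We do not address cyclic networks, fractional capacities, or the results of [2] on source reconstruction.

## References

[1] M. Langberg and M. Effros, "Network coding multicast key-capacity," *IEEE Information Theory Workshop*, pp. 422–427, 2022.

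[2] M. Langberg and M. Effros, "Multiple key-cast over networks," arXiv:2302.03524, 2023.

[3] M. Langberg and M. Effros, "Key-cast over networks," *IEEE Transactions on Information Theory*.

[4] R. Sayyari and M. Langberg, "Secure (multiple) key-cast over networks: Multiple eavesdropping nodes," arXiv:2605.12209, 2026.

[5] R. Sayyari and M. Langberg, "Secret key-distribution over networks with node-based adversarial errors," arXiv:2606.19305, 2026.

[6] C.-C. Wang and N. B. Shroff, "Pairwise intersession network coding on directed networks," *IEEE Transactions on Information Theory*, 56(8):3879–3900, 2010.

[7] S. Shenvi and B. K. Dey, "A simple necessary and sufficient condition for the double unicast problem," *IEEE International Conference on Communications*, 2010.

[8] C. Fragouli and E. Soljanin, "Information flow decomposition for network coding," *IEEE Transactions on Information Theory*, 52(3):829–848, 2006.

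[9] W. Song, K. Cai, R. Feng, and C. Yuen, "The complexity of network coding with two unit-rate multicast sessions," arXiv:1007.2928.

[10] T. Ho, S. Jaggi, S. Vyetrenko, and L. Xia, "Universal and robust distributed network codes," arXiv:1008.0045, 2010.

[11] N. B. Shah, K. V. Rashmi, and K. Ramchandran, "Distributed secret dissemination across a network," *IEEE Journal of Selected Topics in Signal Processing*, 9(7):1206–1216, 2015.

[12] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, and M. Yung, "Perfectly-secure key distribution for dynamic conferences," *CRYPTO*, 1992.
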